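# Lower Bounds for Gradient-Based Multi-stage Stochastic Optimization: Linear Memory and Dual Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The A-DSPD method of Zhou, Guo, Sun and Deng solves smooth convex $T$-stage stochastic programs using stage-cost gradients and a constant number of stored vectors per stage. We show that storage of this size forces the gradient complexity to grow exponentially with $T$, even after division by the number of scenarios. Fix an odd $T\ge3$. For every sufficiently small $\epsilon$ and every stage dimension $n\ge\epsilon^{-3/2}\log(1/\epsilon)$, we construct problems on a tree with $N$ scenarios on which any randomized first-order method with $O(n\log(1/\epsilon))$ bits of memory needs $\tilde\Omega(N\epsilon^{-(T+1)/4})$ oracle calls to find an $\epsilon$-solution. On these trees, for stages coupled through smooth costs, the bound is tight up to logarithmic factors, and $O(n\log^3(1/\epsilon))$ bits reduce the number of calls to $\tilde O(N\epsilon^{-1/2})$. We also prove that the trade-off between duality gap and dual second moment in the stage solver of A-DSPD is optimal up to constants, among methods that are given no bound on the optimal multiplier.

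## 1 Introduction

This paper studies multi-stage stochastic programs on a finite scenario tree:

$$
\min\ \sum_{\nu}\pi_\nu\, f_\nu(x^{\nu^-},x^{\nu})\qquad\text{s.t.}\quad x^\nu\in X_{t(\nu)}\ \text{ for every node }\nu. \tag{1.1}
$$

Here $t(\nu)\in\{1,\dots,T\}$ is the stage of node $\nu$, $\nu^-$ is its parent, and $\pi_\nu$ is its probability. Each node at stage $t<T$ has $J_t$ equally likely children, so there are $N=J_1\cdots J_{T-1}$ scenarios. The sets $X_t\subset\mathbb R^n$ are compact and convex. The costs $f_\nu$ are smooth and convex, and are accessed through a first-order oracle.

One approach keeps a decision vector for every node or scenario, as progressive hedging does [16]. For example, the accelerated gradient method applied directly to (1.1) uses $O(\sqrt{T/\epsilon})$ gradients per node. A second approach is recursive. The dynamic stochastic approximation method of Lan and Zhou [11] stores only the iterates along one path of the tree. Zhou, Guo, Sun and Deng [24] replaced its proximal steps by gradient steps. Their method, A-DSPD, stores $O(T)$ vectors and makes $O(\epsilon^{-(2T-1)})$ updates. Zhang and Jaillet [23] obtained additional storage independent of $T$ when the allowed error is proportional to $T$.

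Recursive methods pay both for the many scenarios they visit and for solving the same subproblems repeatedly. We ask whether the second cost can be removed without giving up the storage bound. We also examine the dual estimates that make the recursion in [24] possible. Our results are as follows.

- **Lower bound.** Let $T\ge 3$ be fixed and odd, and let $n\ge\epsilon^{-3/2}\log(1/\epsilon)$. For any memory budget of $\epsilon^{-o(1)}n$ bits, there is a tree on which every randomized method needs $\epsilon^{-(T+1)/4+o(1)}$ calls *per scenario*. Theorem 3.1 gives explicit constants.
- **Matching upper bound.** For problems (1.1) on these trees, the exponent is attained with a constant number of rounded vectors per stage. Slightly more memory reduces it to $1/2$ (Theorem 4.1 and Corollary 4.1).
- **Dual second moments.** The stage solver of [24] has one parameter setting with a better duality gap and another with a bounded dual second moment. Without a prior bound on the multiplier, no method has both guarantees (Theorem 5.1).

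**Table 1.** Oracle calls for problems (1.1) on the trees of Corollary 4.1. Here $T$ is fixed and odd, $n\ge\epsilon^{-3/2}\log(1/\epsilon)$, and $N=\tilde\Theta(\epsilon^{-(T-1)/2})$.

| Memory | Calls for $T=3$ | Calls for general $T$ |
|---|---|---|
| $O(T)$ vectors (A-DSPD guarantee [24]) | $O(\epsilon^{-5})$ | $O(\epsilon^{-(2T-1)})$ |
| From $C_Tn\log(1/\epsilon)$ to $10^{-5}n\log^2(1/\epsilon)$ bits | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(N\epsilon^{-(T+1)/4})$ |
| $C_Tn\log^3(1/\epsilon)$ bits | $\tilde O(\epsilon^{-3/2})$ | $\tilde O(N\epsilon^{-1/2})$ |

Memory–query trade-offs in convex optimization were posed as a problem by Woodworth and Srebro [20]. Marsden et al. [12] proved the first superlinear memory bound, and later work strengthened it [3, 7, 13]. Blanchard [2] gave a recursive lower bound for feasibility problems, and Yu and Blanchard [22] treated their high-accuracy regime. These works concern a single nonsmooth function or separation oracle, at accuracies where cutting-plane methods outperform gradient methods. For a single smooth function in high dimension there is no such trade-off, since the accelerated gradient method is optimal and stores only a few vectors. The trade-off proved here comes from the scenario tree.

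The mechanism is visible with three stages. The optimal root decision encodes a string of length $R\approx\epsilon^{-1/2}$, whose symbols are dealt cyclically to $J$ children. A child releases its next symbol only if the query contains a good approximation of that child's optimal decision, which we call its *key*. A key carries $\Theta(n)$ bits, collected from $W\approx1/\epsilon$ grandchildren at a cost of about $R$ calls each. A method that cannot store the keys must keep rebuilding them, and so makes about $R\cdot WR$ calls.

The main difficulty is to repeat this construction without making $\epsilon$ much smaller. If each repetition lost a power of $R$ in accuracy, the final exponent would not grow with $T$. We assign a direction to every prefix of every possible string. The hidden constraint functions are then bounded above by a constant on a known convex set, and the loss per repetition is independent of $R$.

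Several ingredients are borrowed. Staggered affine pieces go back to Nemirovski [14], and dividing a chain among several functions appears in [1, 19]. Hiding a chain behind a condition that is expensive to remember is an idea of [12]. Labelling prefixes is the idea behind tree codes [17]. The analysis uses the time windows of Borodin and Cook [4] and a prediction argument of the kind used in [8, 9].

**Outline of the paper.** Section 2 constructs the hard instances, and Section 3 proves the memory lower bound. Section 4 gives the upper bounds. Section 5 treats dual second moments, and Section 6 concludes. One probabilistic lemma is proved in the appendix.

### 1.1 Notation and Preliminaries

We write $[Q]=\{1,\dots,Q\}$, $\log=\log_2$, and $\mathbb B^n$ for the Euclidean unit ball. The prefix of length $i$ of a string $s$ is $s[i]$. Constants in $O(\cdot)$ may depend on $T$, and a tilde hides factors $\log^{O(1)}(1/\epsilon)$.

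**Assumption 1.1.** The tree and the compact convex sets $X_t\subset\mathbb B^n$ are known. Each $f_\nu$ is convex and $1$-smooth on $\mathbb R^{2n}$, with $\|\nabla f_\nu(0)\|\le2$. The root cost depends only on the root decision.

Let $F(x)$ be the optimal value of (1.1) with the root decision fixed at $x$. A random $\hat x\in X_1$ is an *$\epsilon$-solution* if $\mathbb E F(\hat x)-\min F\le\epsilon$.

**Definition 1.1.** A deterministic *$S$-bit method with $K$ calls* has a state in $\{0,1\}^S$. At each time it chooses a node $\nu$ and a point of $\mathbb R^{2n}$ as a function of the time and the state. It receives the value and gradient of $f_\nu$ at that point. The next state is an arbitrary function of the time, the state and this answer. After $K$ calls it outputs a point of $X_1$ determined by the state. A randomized method is a distribution over deterministic ones.

This is the model of [20], with computation and random bits free of charge. A method may visit any node, so it can simulate conditional sampling.

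**Remark 1.1.** These problems belong to the class treated in [24]. Take $(y,x)\in\mathbb B^n\times X_t$ as the stage variable, with cost $f_\nu(y,x)$ and linking constraints $y\le x^{\nu^-}$ and $-y\le-x^{\nu^-}$. At the root, put $x^{\nu^-}=0$. The constraint matrices have norm $\sqrt2$. The negative and positive parts of $\nabla_yf_\nu$ at a stage optimum form an optimal multiplier. It has norm less than $4$ and is continuous in $x^{\nu^-}$ (see Section 4.2). Hence Assumption 3.1 of [24] holds with absolute constants.

## 2 The Hard Instances

Section 2.1 fixes the parameters and the vectors that encode strings. Section 2.2 defines the stage costs and shows that a good first-stage decision identifies the string at the root.

### 2.1 Parameters and Encoding

Throughout Sections 2 and 3, let $T=2L-1$ with $L\ge2$, let $J\ge32$ be even, and assume

$$
\Gamma:=(48J)^{T+3},\qquad 0<\epsilon\le\Gamma^{-2},\qquad n\ge\epsilon^{-3/2}\log(1/\epsilon). \tag{2.1}
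$$

Put $\eta=(48J)^{-L}$. Let $R$ be the largest multiple of $8J$ not exceeding $\bar R:=\eta^2/(80\sqrt{J\epsilon})$, and define

$$
\delta=\frac\eta R,\quad p=\frac{16}{\delta^2},\quad W=Jp,\quad q=\Big\lfloor\frac n{200WR}\Big\rfloor,\quad Q=2^q,\quad d=4Wq,\quad d'=200Rq.
$$

Since $\bar R\ge160J/(\Gamma\sqrt\epsilon)\ge 160J$, we have $R\ge\bar R/2$. Therefore

$$
R\ge\frac{80J}{\Gamma\sqrt\epsilon}\ge1000,\qquad \frac1{\Gamma\epsilon}\le\frac{\eta^2}{1600\epsilon}\le W\le\frac{\eta^2}{400\epsilon}. \tag{2.2}
$$

Also $200WR\le\eta^2\epsilon^{-3/2}/2$, so $q\ge\eta^{-2}\log(1/\epsilon)\ge3(L+1)\log(1/\epsilon)$. This gives

$$
\sqrt Q\ge(WR)^{L+1},\qquad Rd\le Wd'\le n\le400WRq. \tag{2.3}
$$

The decision sets are $\mathcal X=(\mathbb B^d)^R$ at odd stages and $\mathcal Z=(\mathbb B^{d'})^W$ at even stages. They carry the squared norms $R^{-1}\sum_i\|x_i\|^2$ and $W^{-1}\sum_i\|z_i\|^2$. By (2.3), both embed isometrically in $\mathbb B^n$. Distances and projections refer to these embeddings. Inner products of individual blocks are the standard ones.

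We assign a unit vector $e_\sigma\in\mathbb R^d$ to each nonempty string $\sigma$ over $[Q]$ of length at most $R$. We also assign a unit vector $\omega_s\in\mathbb R^{d'}$ to each $s\in[Q]^R$. Write

$$
\phi(s)=(e_{s[1]},\dots,e_{s[R]})\in\mathcal X,\qquad c_0^s(x)=1,\qquad c_i^s(x)=\langle e_{s[i]},x_i\rangle .
$$

All congruences below are modulo $J$. For $k\le R$, define

$$
g_k^s(x)=\sum_{1\le i\le k,\ i\equiv k}\big(c^s_{i-1}(x)-c^s_i(x)-\delta\big).
$$

This function is zero for $k\le0$, and otherwise depends on $s$ only through $s[k]$. Telescoping gives

$$
\sum_{k=R-J+1}^Rg_k^s(x)=1-\langle e_s,x_R\rangle-\eta. \tag{2.4}
$$

**Lemma 2.1.** The vectors can be chosen so that the following hold.

(a) For distinct $s,s'\in[Q]^R$, we have $\langle e_s,e_{s'}\rangle\le1/8$ and $\langle\omega_s,\omega_{s'}\rangle\le1/8$.

(b) For all $s,s'\in[Q]^R$ and all $k$, we have $g_k^s(\phi(s'))\le2$.

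(c) Let $x\in\mathcal X$, $\sigma\in[Q]^\kappa$ with $\kappa\ge0$, and $\kappa+2\le k\le R$. Put $h=\lfloor(\kappa+k)/2\rfloor$. Then the set

$$
\mathcal L(x,\sigma,k)=\big\{\tau[h]:\ \tau\in[Q]^k,\ \tau[\kappa]=\sigma,\ g_k^\tau(x)>g^\tau_{k'}(x)\text{ for all integers }k'<k\text{ with } k'\equiv k\big\}
$$

has fewer than $p$ elements.

The proof is in Appendix A. We fix these vectors and make them known to the method.

A vector $w\in\mathbb B^d$ *decodes to* $s\in[Q]^R$ if $\langle e_s,w\rangle>3/4$. For $w\in\mathbb B^{d'}$ we use $\omega_s$ in place of $e_s$. By (a), the sum of two distinct codewords has norm at most $3/2$. Hence a vector decodes to at most one string.

### 2.2 The Stage Costs

Let $\mathcal T(J,W)$ be the $T$-stage tree with $J_t=J$ for odd $t$ and $J_t=W$ for even $t$. It has $N=(JW)^{L-1}$ scenarios. The nodes at stage $2\ell-1$ are the *chain nodes of level $\ell$*. An instance is specified by a string $s(v)\in[Q]^R$ for each chain node $v$.

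Each chain node has $J$ *holders*, to which we give the same level. If $v$ is not a leaf, its holders are its children. If $v$ is a leaf, they are formal pairs $(v,j)$ that index summands of its cost.

Define the following convex sets, which do not depend on the instance:

$$
\begin{aligned}
P&=\{(x,z)\in\mathcal X\times\mathcal Z:\ g_k^s(x)\le2\text{ for all }s,k\},\\
E_i&=\{(z,x)\in\mathcal Z\times\mathcal X:\ 1-\langle\omega_s,z_i\rangle\le3(1-\langle e_s,x_R\rangle)\text{ for all }s\},\qquad i\in[W].
\end{aligned}
$$

Let $u$ be the $j$th child of a chain node $v$, and let $v_1,\dots,v_W$ be the children of $u$. The key of $u$ is $(\omega_{s(v_1)},\dots,\omega_{s(v_W)})$. Set

$$
D_u(z)=\frac1W\sum_{i=1}^W\big(1-\langle\omega_{s(v_i)},z_i\rangle\big),\qquad
C_u=\{(x,z)\in P:\ g_k^{s(v)}(x)\le16D_u(z)\text{ for all }k\in[R],\ k\equiv j\}.
$$

Every summand of $D_u$ is nonnegative on $\mathcal Z$. For a holder $u=(v,j)$ of a leaf, set $D_u=0$ and

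$$
C_u=\{x\in\mathcal X:\ g_k^{s(v)}(x)\le0\text{ for all }k\in[R],\ k\equiv j\}.
$$

The stage costs are as follows.

- The root has cost zero.
- An even-stage node $u$ has cost $\frac14\operatorname{dist}^2((x,z),C_u)$.
- A chain node that is the $i$th child of its parent has cost $\frac14\operatorname{dist}^2((z,x),E_i)$. If it is a leaf $v$, we add $\frac1{4J}\sum_{j=1}^J\operatorname{dist}^2(x,C_{(v,j)})$.

**Proposition 2.1.** Every such instance satisfies Assumption 1.1 and has optimal value zero. If $F(x)\le2\epsilon$, then $x_R$ decodes to the string at the root.

*Proof.* Let each chain node $v$ choose $\phi(s(v))$, and let each even-stage node choose its key. Lemma 2.1(b) gives the constraints of $P$. The remaining constraints of $C_u$ hold because $g_k^s(\phi(s))\le0$. In $E_i$, the constraint for the true string reads $0\le0$. For any other string, its left side is at most $2$ and its right side is at least $21/8$. Thus all the sets are nonempty, and this policy has cost zero. Half the squared distance to a closed convex set is convex and $1$-smooth, and our sets lie within distance $\sqrt2$ of the origin. Assumption 1.1 follows.

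Now take any policy of cost at most $2\epsilon$. Let $\rho_u$ be its distance to $C_u$ at holder $u$, and let $\rho_v$ be its distance to the relevant $E_i$ at chain node $v$. Within a level, the average of either kind of distance is at most $2\sqrt{2\epsilon}$, by Jensen's inequality.

Put $\theta_v=1-\langle e_{s(v)},x_R^v\rangle$. The function $g_k^{s(v)}-16D_u$ has Lipschitz constant at most $R+16\le\sqrt W$. The affine functions defining $E_i$ have Lipschitz constant at most $\sqrt W+3\sqrt R\le2\sqrt W$. Using (2.4), we obtain

$$
\theta_v\le\eta+\sum_{u\text{ holder of }v}\big(16D_u+\sqrt W\rho_u\big),\qquad
D_u\le\frac1W\sum_{i=1}^W\big(3\theta_{v_i}+2\sqrt W\rho_{v_i}\big).
$$

The second inequality applies to holders of level less than $L$. Let $\bar\theta_\ell$ be the average of $\theta_v$ over level $\ell$, and put $\bar\theta_{L+1}=0$. By (2.2),

$$
\bar\theta_\ell\le48J\bar\theta_{\ell+1}+\eta+66J\sqrt{2W\epsilon}\le48J\bar\theta_{\ell+1}+5J\eta .
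$$

Hence $\bar\theta_1\le10J\eta(48J)^{L-1}=10/48<1/4$. ∎

The factor $48J$ in this recursion does not involve $R$. This is what allows a string of length nearly $\epsilon^{-1/2}$ at every level.

## 3 The Lower Bound for Methods with Limited Memory

Section 3.1 describes what an oracle answer reveals. Section 3.2 bounds the probability that a method learns symbols out of order. Section 3.3 combines these facts by backward induction over the levels.

Let the strings $s(v)$ be independent and uniform. Define

$$
K_\ell=(WR/8)^{L-\ell}\quad(1\le\ell\le L),\qquad K_0=\frac R{4J}K_1 .
$$

By (2.3),

$$
2K_0Rp\le(WR)^{L+1}\le\sqrt Q. \tag{3.1}
$$

Fix a deterministic method with $K_0$ calls and $S\le10^{-5}Jn$ bits. By (2.3), $S\le JWRq/250$. A *run* is a sequence of consecutive calls obtained by starting this method at some time in some state. The state need not be reachable, and the run ends no later than time $K_0$.

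### 3.1 Information Revealed by the Oracle

An oracle answer is determined by the query and its projections onto the sets appearing in the cost. A call to an even-stage node $u$ *opens* $u$ if the projection $(\hat x,\hat z)$ of the query onto $P$ satisfies $D_u(\hat z)<1/8$. By convention, a call to a leaf opens its $J$ holders one after another.

**Lemma 3.1.** Consider a call to an even-stage node $u$. If it does not open $u$, the projections of the query onto $C_u$ and $P$ coincide. If it opens $u$, then $\hat z_i$ decodes to $s(v_i)$ for at least $W/2$ indices $i$.

*Proof.* In the first case, $g_k^{s(v)}(\hat x)\le2\le16D_u(\hat z)$ for all $k$, so $(\hat x,\hat z)\in C_u\subset P$. In the second case, Markov's inequality shows that at least half of the numbers $1-\langle\omega_{s(v_i)},\hat z_i\rangle$ are less than $1/4$. ∎

Let $C_u^\kappa\supset C_u$ be obtained by dropping the constraints $g_k^{s(v)}\le16D_u$ with $k>\kappa$. This set depends on $s(v)$ only through $s(v)[\kappa]$. The following bookkeeping is used only in the analysis.

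**Procedure 1 (Trace of a run at level $\ell$).** Give each chain node $v$ of level $\ell$ a counter $\kappa_v=0$. Process the calls in order.

1. When the $j$th holder $u$ of a level-$\ell$ node $v$ is opened, do the following.
   - *Step.* If $\kappa_v<R$ and $\kappa_v+1\equiv j$, increase $\kappa_v$ by one.
   - *Jump.* Project the query onto $C_u^{\kappa_v}$. If the projection is not in $C_u$, raise $\kappa_v$ to the smallest index $k$ of a violated constraint. Repeat this operation until the projection lies in $C_u$.
2. When a holder of level $\ell-1$ is opened for the first time in the run, select the first $W/2$ children whose strings are decoded as in Lemma 3.1. For each selected child $v$, call the last $R-\kappa_v$ symbols of its string *guessed*. Then set $\kappa_v=R$ for all $W$ children.
3. If $\ell=1$, the run ends at time $K_0$, and the last block of the output decodes to the root string, call the remaining $R-\kappa_v$ symbols of that string *guessed*.

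Let $m_{\rm step}$ and $m_{\rm jump}$ be the total increases of the counters due to steps and to jumps. Let $m_{\rm guess}$ be the number of guessed symbols.

Two properties of item 1 will be used. First, the final projection is the projection onto $C_u$. Second, a jump from $\kappa$ to $k$ satisfies

$$
k\ge\kappa+2,\qquad s(v)\big[\lfloor(\kappa+k)/2\rfloor\big]\in\mathcal L(\hat x,s(v)[\kappa],k), \tag{3.2}
$$

where $\hat x$ is the $\mathcal X$-component of the projection onto $C_u^\kappa$. Indeed, before any jump we have $\kappa+1\not\equiv j$, whereas $k\equiv j$. Also, the minimality of $k$ and the bound $D_u\ge0$ give $g_k^{s(v)}(\hat x)>16D_u\ge g_{k'}^{s(v)}(\hat x)$ for every $k'<k$ with $k'\equiv k$.

### 3.2 A Prediction Bound

**Lemma 3.2.** Fix a level $\ell$, a starting time, a starting state, an integer $r\ge0$ and a number $m>0$. Consider the event that some run with this start has a trace that uses item 2 at most $r$ times and satisfies $2m_{\rm jump}+m_{\rm guess}\ge m$. Its probability is at most

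$$
2\,(1+K_02^W)^r\,Q^{-m/12}.
$$

*Proof.* Condition on all strings outside level $\ell$. A *hint* consists of two ordered lists.

- The first has some number $a\ge0$ of entries, one per jump. An entry gives a time, an index $k\in[R]$, and a position in a lexicographically ordered set of size less than $p$.
- The second has at most $r$ entries, one per use of item 2. An entry gives a time and a subset of $[W]$.

For a given $a$, there are at most $(K_0Rp)^a(1+K_02^W)^r$ hints.

For each hint we define a simulator. It follows the method and maintains the counters. It knows only the first $\kappa_v$ symbols of each level-$\ell$ string, and it obtains each further symbol either by *reading* it or by *predicting* it. It stops if an instruction cannot be carried out.

At a level-$\ell$ holder, the conditioned strings determine whether the call opens it. If it does not, the simulator answers using $P$. If it does, the simulator performs the step when one is due, and reads that symbol. For each jump in the hint at this time with $k\equiv j$, it projects onto $C_u^{\kappa_v}$ and forms the set in (3.2). It uses the indicated element to predict the symbols up to position $\lfloor(\kappa_v+k)/2\rfloor$, and reads the remaining symbols up to position $k$. After these jumps, it answers using the projection onto the current set $C_u^{\kappa_v}$.

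At a level-$(\ell-1)$ holder, the simulator answers using $P$ until the hint announces the first opening. At that time it decodes the indicated blocks of the projection onto $P$, and so predicts the unknown symbols of the selected strings. It reads the unknown symbols of the other children. From then on, it knows this holder's cost completely.

No other cost term depends on the level-$\ell$ strings. Finally, if $\ell=1$, the simulator decodes the output at time $K_0$ and predicts the rest of the root string.

Suppose the event in the lemma occurs, and take the hint that describes the trace. By Lemma 3.1 and (3.2), the simulator reproduces the run, and all its predictions during the run are correct. A jump of length $i\ge2$ predicts $\lfloor i/2\rfloor\ge\max\{1,i/3\}$ symbols. The number of correct predictions is therefore at least

$$
\max\{a,\ m_{\rm jump}/3+m_{\rm guess}\}\ge\max\{a,m/6\}\ge a/2+m/12.
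$$

For a fixed hint, each prediction concerns a symbol that has been neither read nor predicted. Thus the probability that the simulator makes at least $i$ predictions, the first $i$ of them correct, is at most $Q^{-i}$. A union bound over hints gives

$$
(1+K_02^W)^rQ^{-m/12}\sum_{a\ge0}\big(K_0Rp/\sqrt Q\big)^a .
$$

By (3.1), the sum is at most $2$. ∎

### 3.3 Backward Induction over the Stages

For $1\le\ell<L$, let $\mathcal G_\ell$ be the event that *every* run of at most $K_\ell$ calls opens fewer than $J/2$ distinct holders of level $\ell$. Let $\mathcal G_L$ be the sure event.

**Lemma 3.3.** Let $M$ be a positive integer. On $\mathcal G_\ell$, the level-$\ell$ trace of any run of at most $MK_\ell$ calls satisfies $m_{\rm step}\le MJ+m_{\rm jump}$.

*Proof.* If $\ell=L$, then $K_L=1$ and each call produces at most $J$ steps.

Let $\ell<L$, and divide the run into at most $M$ windows of at most $K_\ell$ calls. Fix a window, and let $o_v$ be the number of holders of $v$ opened in it. The window is itself a run, so $\sum_vo_v<J/2$.

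The positions of $s(v)$ passed by steps and jumps in this window form an interval. Those passed by steps lie in at most $o_v$ residue classes. Split the interval into blocks of $J$ consecutive positions and a shorter remainder. In each full block, jumps pass at least as many positions as steps. The remainder contains at most $o_v$ steps. Summing over $v$ and over the windows proves the claim. ∎

**Lemma 3.4.** We have $\Pr(\mathcal G_1)\ge9/10$.

*Proof.* Suppose that $\mathcal G_{\ell+1}$ holds and $\mathcal G_\ell$ fails. Then some run of at most $K_\ell=(WR/8)K_{\ell+1}$ calls opens exactly $J/2$ distinct holders of level $\ell$. Trace it at level $\ell+1$.

Item 2 selects $JW/4$ strings, and each of their symbols is passed by a step, passed by a jump, or guessed. Lemma 3.3 gives

$$
JWR/4\le m_{\rm step}+m_{\rm jump}+m_{\rm guess}\le JWR/8+2m_{\rm jump}+m_{\rm guess}.
$$

Apply Lemma 3.2 with $r=J/2$ and $m=JWR/8$, and sum over the at most $2^SK_0$ starts. By (3.1), $2K_0\le2^{q/2}$ and $1+K_02^W\le2^{q/2+W}$. Hence

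$$
\begin{aligned}
\log\Pr(\mathcal G_{\ell+1}\setminus\mathcal G_\ell)
&\le S+\frac q2+\frac J2\Big(\frac q2+W\Big)-\frac{JWRq}{96}\\
&\le JWRq\Big(\frac1{250}+\frac1{1000}-\frac1{96}\Big)\le-q .
\end{aligned}
$$

Here the two middle terms of the first line sum to at most $JWq$, and $R\ge1000$. Summing over $\ell$ shows that $\mathcal G_1$ fails with probability at most $L/Q\le1/10$. ∎

**Theorem 3.1.** Let $T\ge3$ be odd, let $J\ge32$ be even, and assume (2.1). There is an integer $W\in[1/(\Gamma\epsilon),1/\epsilon]$, and there are sets $X_t$ that are products of Euclidean balls, with the following property. Suppose a randomized method with at most $10^{-5}Jn$ bits returns an $\epsilon$-solution of every problem on $\mathcal T(J,W)$ with these sets that satisfies Assumption 1.1. Then its number of calls is at least

$$
N\left(\frac1{\Gamma\sqrt\epsilon}\right)^{(T+1)/2}.
$$

*Proof.* First consider a deterministic method with $K_0$ calls, and trace its entire execution at level $1$. Suppose that $\mathcal G_1$ holds and that the last block of the output decodes to the root string. Then $m_{\rm step}+m_{\rm jump}+m_{\rm guess}=R$. Lemma 3.3 with $M=R/(4J)$ gives $2m_{\rm jump}+m_{\rm guess}\ge3R/4$. By Lemma 3.2 with $r=0$, this has probability at most $2Q^{-R/16}<1/10$.

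Together with Lemma 3.4, this shows that the output decodes correctly with probability less than $1/5$. By averaging, the same holds for a randomized method with at most $K_0$ calls.

An $\epsilon$-solution, however, satisfies $F(\hat x)\le2\epsilon$ with probability at least $1/2$, and then decodes correctly by Proposition 2.1. So more than $K_0$ calls are necessary. Finally, (2.2) gives $K_0/N=2(R/(8J))^L\ge(\Gamma\sqrt\epsilon)^{-L}$. ∎

For even $T\ge4$, the bound for $T-1$ stages applies after appending a stage with one child per node and zero cost.

## 4 Matching Upper Bounds

The upper bounds use acceleration at nodes with few children and variance reduction at nodes with many. Section 4.1 shows that these standard methods tolerate rounding and inexact gradients. Section 4.2 applies them recursively.

### 4.1 An Inexact Stage Solver

**Lemma 4.1.** Let $Y$ be a compact convex subset of $2\mathbb B^{n'}$. Let $h_1,\dots,h_B$ be convex and $4$-smooth, with gradient norms at most $20$ on $Y$. Suppose that $H=B^{-1}\sum_ih_i$ is $\mu$-strongly convex, where $\mu\le1$. Suppose also that each request for $\nabla h_i(y)$ is answered with conditional expected error at most $\zeta\in(0,1/2]$ in norm. Then

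$$
O\big(\min\{B\mu^{-1/2},\,B+\mu^{-1}\}\log(1/\zeta)\big)
$$

requests suffice to find $\hat y\in Y$ with $\mathbb EH(\hat y)-\min_YH=O(B\zeta/\mu)$. The method stores $O(1)$ vectors of $O(n'\log(1/\zeta))$ bits each.

*Proof.* Round points to a $\zeta$-net of $Y$. Project gradient estimates onto $20\mathbb B^{n'}$, and round them and their running averages to a $\zeta$-net of that ball. Then $B$ requests give $\nabla H$ with expected error $O(B\zeta)$.

Let $y^*$ be the minimizer, and write $\Delta(y)=H(y)-H(y^*)$. We describe two kinds of epoch. Each maps $\tilde y$ to a point $\tilde y'$ with

$$
\mathbb E\Delta(\tilde y')\le\tfrac12\Delta(\tilde y)+O(B\zeta/\mu). \tag{4.1}
$$

Running $\lceil\log(1/\zeta)\rceil$ epochs of the cheaper kind proves the lemma.

*Accelerated epoch* [15, 18]. Start with $\bar y=y=\tilde y$. For $k=1,\dots,K$, where $K=\lceil\sqrt{32/\mu}\rceil$, put $\alpha_k=2/(k+1)$ and update

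$$
y^+=\Pi_Y\Big(y-\frac{\nabla H((1-\alpha_k)\bar y+\alpha_ky)}{4\alpha_k}\Big),\qquad\bar y^+=(1-\alpha_k)\bar y+\alpha_ky^+ .
$$

Here $\Pi_Y$ is the projection onto $Y$. For any $\bar y,y\in Y$, the exact update satisfies the standard inequality

$$
\Delta(\bar y^+)\le(1-\alpha_k)\Delta(\bar y)+2\alpha_k^2\big(\|y-y^*\|^2-\|y^+-y^*\|^2\big).
$$

This is also [24, Proposition 2.1] with no linking constraints and no downstream term. The computed pair is within expected distance $O(KB\zeta)$ of the exact update of the previous computed pair. It therefore satisfies the same inequality with an additional expected error $O(KB\zeta)$. Dividing by $\alpha_k^2$ and summing gives

$$
\mathbb E\Delta(\bar y)\le\frac{8\|\tilde y-y^*\|^2}{(K+1)^2}+O(K^2B\zeta).
$$

Since $\|\tilde y-y^*\|^2\le2\Delta(\tilde y)/\mu$, this implies (4.1).

*Variance-reduced epoch* [10, 21]. Compute $\nabla H(\tilde y)$. Starting from $\tilde y$, take $M=\lceil800/\mu\rceil$ steps

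$$
y^+=\Pi_Y\big(y-\gamma(\nabla h_i(y)-\nabla h_i(\tilde y)+\nabla H(\tilde y))\big),
$$

with $\gamma=1/64$ and independent uniform indices $i$. Return the average of the iterates. By [21, Theorem 1], an exact epoch multiplies the expected gap by at most

$$
\frac1{\mu\gamma(1-16\gamma)M}+\frac{16\gamma(M+1)}{(1-16\gamma)M}<\frac12 .
$$

For fixed $i$ and $\tilde y$, the exact step is nonexpansive in $y$. Hence the computed epoch stays within expected distance $O(MB\zeta)$ of the exact epoch with the same indices. This again gives (4.1). ∎

### 4.2 Complexity of the Recursive Methods

**Theorem 4.1.** Fix $T$, let $0<\epsilon\le1/2$, and suppose that Assumption 1.1 holds with all $J_t\le1/\epsilon$.

(a) A method with $O(n\log(1/\epsilon))$ bits finds an $\epsilon$-solution using

$$
\tilde O\Big(N\epsilon^{-1/2}\prod_{t<T}\min\big\{\epsilon^{-1/2},(J_t\epsilon)^{-1}\big\}\Big)\ \text{ calls.}
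$$

(b) If $T=2L-1$ and the tree is $\mathcal T(J,W)$, a method with $O(Jn\log(1/\epsilon))$ bits finds an $\epsilon$-solution using $\tilde O(N\epsilon^{-1/2}(W\epsilon)^{-(L-1)})$ calls.

*Proof.* Put $\mu=\epsilon/T$, and add $\frac\mu2\|x^\nu\|^2$ to every cost. This increases the cost of any policy by at most $\epsilon/2$, so it suffices to solve the new root problem to accuracy $\epsilon/2$. For a stage-$t$ node $\nu$ with children $\nu_i$, define

$$
V_\nu(y)=\min_{x\in X_t}\Big\{f_\nu(y,x)+\frac\mu2\|x\|^2+\frac1{J_t}\sum_iV_{\nu_i}(x)\Big\},
$$

omitting the sum at a leaf. Let $x(y)$ be the minimizer. The function $V_\nu$ is convex. Using $x(y)$ as a candidate at $y'$ gives

$$
V_\nu(y')\le V_\nu(y)+\langle\nabla_yf_\nu(y,x(y)),y'-y\rangle+\tfrac12\|y'-y\|^2 .
$$

Thus $V_\nu$ is $1$-smooth with gradient $\nabla_yf_\nu(y,x(y))$, whose norm is less than $4$ on $\mathbb B^n$. The same argument applies when $\mu=0$.

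(a) At node $\nu$, apply Lemma 4.1 with $B=J_t$ and $h_i=f_\nu(y,\cdot)+\frac\mu2\|\cdot\|^2+V_{\nu_i}$. At a leaf, take $B=1$. By strong convexity, the result $\hat x$ satisfies $\mathbb E\|\hat x-x(y)\|=O(\sqrt{B\zeta}/\mu)$. One more call, at $(y,\hat x)$, gives $\nabla V_\nu(y)$ with an error of the same order.

We can therefore choose tolerances $\zeta_t=\epsilon^{c_t}$, with $c_t$ depending only on $T$, so that every stage supplies the accuracy its parent needs and the root error is at most $\epsilon/2$. Only one node per stage is active at a time, which gives the memory bound. A leaf costs $\tilde O(\epsilon^{-1/2})$ calls. A stage-$t$ node makes $\tilde O(\min\{J_t\epsilon^{-1/2},\epsilon^{-1}\})$ requests, each consisting of one oracle call and one recursive solve. Multiplying these bounds proves (a).

(b) Treat a nonterminal odd-stage node $v$ and its children $u_1,\dots,u_J$ as one block. Its variable is $w=(x,z^1,\dots,z^J)$, with $\|w\|^2=\|x\|^2+J^{-1}\sum_j\|z^j\|^2$. Let $v_{ji}$ be the $i$th child of $u_j$, and put

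$$
h_i(w)=f_v(y,x)+\frac\mu2\|w\|^2+\frac1J\sum_{j=1}^J\big(f_{u_j}(x,z^j)+V_{v_{ji}}(z^j)\big),\qquad i\in[W].
$$

These functions satisfy the assumptions of Lemma 4.1 with $B=W$ and $n'=(J+1)n$. A request takes $J+1$ oracle calls and $J$ recursive solves. A block therefore makes $\tilde O(J/\epsilon)$ recursive solves. The rest of the argument is as in (a). ∎

**Corollary 4.1.** Fix an odd $T\ge3$. There is a constant $C_T$ such that the following holds for all sufficiently small $\epsilon$ and all $n\ge\epsilon^{-3/2}\log(1/\epsilon)$. Take $J=2\lceil\log^2(1/\epsilon)\rceil$ and $W$ as in Theorem 3.1. The optimal worst-case number of calls of an $S$-bit method on $\mathcal T(J,W)$ under Assumption 1.1 is

$$
\begin{cases}
\tilde\Theta(N\epsilon^{-(T+1)/4})=\tilde\Theta(N^{3/2}\epsilon^{-1/2}),&\text{if }C_Tn\log(1/\epsilon)\le S\le10^{-5}n\log^2(1/\epsilon),\\[2pt]
\tilde O(N\epsilon^{-1/2}),&\text{if }S\ge C_Tn\log^3(1/\epsilon).
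\end{cases}
$$

*Proof.* Here $\Gamma$ is polylogarithmic in $1/\epsilon$. So (2.1) holds for small $\epsilon$, and we have $W=\tilde\Theta(1/\epsilon)$ and $N=\tilde\Theta(\epsilon^{-(T-1)/2})$. Apply Theorems 3.1 and 4.1. ∎

## 5 A Lower Bound for Dual Second Moments

A-DSPD passes a linear image of its dual output to the preceding stage, so the second moment of that output must be controlled. We show that the loss this causes in [24] cannot be avoided, even in one dimension. Consider strictly feasible stage problems

$$
\min\{\varphi(x):\ x\in[0,1],\ Ax\le b\},\qquad A\in\mathbb R^{2\times1},\quad\|A\|=1, \tag{5.1}
$$

where $\varphi$ is convex and $1$-Lipschitz. The oracle returns a random $G$ with $\mathbb EG^2\le2$. As in [24], its mean at $x$ is an $\epsilon$-subgradient:

$$
\varphi(x')\ge\varphi(x)+(\mathbb EG)(x'-x)-\epsilon\qquad\text{for all }x'\in[0,1].
$$

Let $\psi$ be the dual function and $y^*$ an optimal multiplier. Put $\epsilon_K=\epsilon+K^{-1/2}$. The gap function of [24] is at least $\psi(y^*)-\psi(\bar y)$. Hence, for an absolute constant $c$, Corollaries 2.2 and 2.3 of [24] produce after $K$ calls a vector $\bar y\ge0$ with

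$$
\mathbb E[\psi(y^*)-\psi(\bar y)]\le a\|y^*\|^2+c\,\epsilon_K \tag{5.2}
$$

and $\mathbb E\|\bar y\|^2\le6\|y^*\|^2+O(\epsilon_K/a)$. The intermediate-stage setting has $a=K^{-1/2}$, and the first-stage setting has $a=K^{-1}$.

The proof below is a two-point argument of the type used for adaptive estimation [5] and parameter-free optimization [6].

**Theorem 5.1.** Let $c\ge1$, $\Lambda=4c+4$, $0<a\le1$ and $\epsilon_K\le e^{-2\Lambda}$. Consider any randomized method that knows $A$, $b$ and $\epsilon$, has unlimited memory, and makes $K$ calls. Suppose its output $\bar y\ge 0$ satisfies (5.2) for every problem (5.1) and every admissible oracle. Then there are a problem whose only optimal multiplier is zero, and an admissible oracle for it, such that

$$
\mathbb E\|\bar y\|^2\ge e^{-2\Lambda^2}\epsilon_K/a .
$$

*Proof.* Put $\lambda=\max\{\epsilon,K^{-1/2}\}\ge\epsilon_K/2$ and $h=e^{-\Lambda}$. Define

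$$
(\varphi_1(x),H)=\begin{cases}(-\lambda\ln(x+h),\ e^\Lambda),&\text{if }\lambda=\epsilon,\\(-\Lambda\lambda x,\ \Lambda),&\text{otherwise.}\end{cases}
$$

In both cases, $|\varphi_1'|\le H\lambda\le1$ and $\varphi_1(h)-\varphi_1(1)\ge(\Lambda-1)\lambda$. Let $\alpha=H\sqrt{a\lambda}\le1$, and impose the constraints $\alpha x\le\alpha h$ and $\sqrt{1-\alpha^2}\,x\le1$. Use the oracle $G=\varphi_1'(x)+Z$, with a fresh standard normal $Z$ at each call.

The optimal multiplier is $y^*=(|\varphi_1'(h)|/\alpha,0)$, so $a\|y^*\|^2\le\lambda$. By (5.2) and Markov's inequality, the dual gap is at most $(\Lambda-2)\lambda$ with probability at least $1/2$. Evaluating the Lagrangian at $x=1$ shows that the gap is at least $(\Lambda-1)\lambda-\alpha\bar y_1$. Thus the event

$$
\mathcal E=\{\bar y_1^2\ge\lambda/(aH^2)\}
$$

has probability at least $1/2$.

Now keep the constraints and take $\varphi_0=0$. By strict feasibility, its only optimal multiplier is zero.

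If $\lambda=\epsilon$, the same oracle is admissible for $\varphi_0$, because

$$
\varphi_1'(x)(x'-x)=\epsilon\,\frac{x-x'}{x+h}\le\epsilon .
$$

Hence $\mathcal E$ still has probability at least $1/2$.

Otherwise $\lambda=K^{-1/2}$, and we use the oracle $G=Z$. The likelihood ratio of the earlier answers with respect to these has second moment $e^{K\Lambda^2\lambda^2}=e^{\Lambda^2}$. By the Cauchy–Schwarz inequality, $\mathcal E$ now has probability at least $e^{-\Lambda^2}/4$.

In both cases, $\mathbb E\|\bar y\|^2\ge\Pr(\mathcal E)\lambda/(aH^2)$. Since $\Lambda\ge8$, the claim follows. ∎

For $a=1/K$, the lower bound is $\Omega(\sqrt K+K\epsilon)$, which matches Corollary 2.3(b) of [24]. The theorem concerns guarantees that hold for all sizes of $\|y^*\|$, as those corollaries do. It does not apply to a method that is told a tight bound on $\|y^*\|$.

## 6 Conclusions

For fixed odd $T$ and sufficiently large polynomial dimension, storing a constant number of vectors per stage at logarithmic precision can cost $\tilde\Theta(\epsilon^{-(T+1)/4})$ gradients per scenario. On the same trees, a polylogarithmic increase in memory brings this down to $\tilde O(\epsilon^{-1/2})$. The growing dual second moment in the first-stage setting of A-DSPD is also unavoidable without prior knowledge of the multiplier.

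The memory bound is an oracle bound: the hard costs involve exponentially many inequalities, and our upper bounds do not count arithmetic. The upper bounds cover the smoothly coupled class (1.1), and we make no claim about the optimality of the exponent $2T-1$ for the full class of [24]. Over all trees with branching at most $1/\epsilon$, our results place the worst per-scenario exponent for linear memory between $(T+1)/4$ and $T/2$ when $T$ is odd. We have not determined its exact value.

## Appendix A Deferred Proof of Lemma 2.1

Choose all $e_\sigma$ uniformly from $\{\pm d^{-1/2}\}^d$ and all $\omega_s$ uniformly from $\{\pm d'^{-1/2}\}^{d'}$, independently. Norms in this appendix are unweighted.

*Part (a).* Since $d\ge d'=200Rq$, Hoeffding's inequality and a union bound show that (a) fails with probability at most

$$
2Q^{2R}e^{-d'/128}\le2e^{-Rq/6}.
$$

*Part (b).* If $s=s'$, then $g_k^s(\phi(s'))\le0$. Otherwise, let $r$ be the first position at which the strings differ. Since $c_i^s(\phi(s'))=1$ for $i<r$,

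$$
g_k^s(\phi(s'))\le1+\sum_{i=r}^R\alpha_i\langle e_{s[i]},e_{s'[i]}\rangle
$$

for fixed coefficients $\alpha_i\in\{0,\pm1\}$. All the prefixes in this sum are distinct. The sum is therefore $1/d$ times a sum of at most $Rd$ independent signs, and it exceeds $1$ with probability at most $e^{-d/(2R)}$. Since $W\ge16R^2$, we have $d/(2R)\ge32Rq$. So (b) fails with probability at most

$$
RQ^{2R}e^{-32Rq}\le Re^{-30Rq}.
$$

*Part (c).* Fix $\kappa$ and $k$, and let $I=\{i:h<i\le k,\ i\equiv k\}$. Then $|I|\ge(k-\kappa)/(2J)$. For $\tau\in[Q]^k$, define $w_\tau\in(\mathbb R^d)^R$ as follows. For each $i\in I$, its block $i-1$ is $e_{\tau[i-1]}$ and its block $i$ is $-e_{\tau[i]}$. All other blocks are zero. The vector has $2|I|$ nonzero blocks and involves only prefixes of length at least $h$.

Take $\tau^1,\dots,\tau^p$ with a common prefix of length $\kappa$ and distinct prefixes of length $h$. Their vectors are independent. On the $2|I|$ blocks, the coordinates of $\sum_aw_{\tau^a}$ are independent copies of $\sqrt{p/d}\,Z$, where $Z$ is a sum of $p$ independent signs divided by $\sqrt p$. Since $\mathbb Ee^{Z^2/4}\le\sqrt2$, Markov's inequality gives

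$$
\Pr\Big(\Big\|\sum_{a=1}^pw_{\tau^a}\Big\|^2>8p|I|\Big)\le(\sqrt2/e)^{2|I|d}\le e^{-4W|I|q}.
$$

The number of such tuples is at most $Q^{\kappa+(k-\kappa)p}\le Q^{3W|I|}$. Summing over tuples, $\kappa$ and $k$, we find that with probability at least $1-R^2e^{-Wq}$, every such tuple satisfies $\|\sum_aw_{\tau^a}\|^2\le8p|I|$.

On this event, suppose that some $\mathcal L(x,\sigma,k)$ contains $p$ distinct prefixes, witnessed by $\tau^1,\dots,\tau^p$. Taking $k'=k-J|I|$ in its definition gives $\langle w_{\tau^a},x\rangle>\delta|I|$ for each $a$. The restriction of $x$ to the relevant blocks has norm at most $\sqrt{2|I|}$. Therefore

$$
p\delta|I|<\sqrt{8p|I|}\,\sqrt{2|I|}=4\sqrt p\,|I| ,
$$

which contradicts $p=16/\delta^2$.

The three failure probabilities sum to less than one, so some choice of vectors satisfies (a), (b) and (c). ∎
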